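\documentclass[12pt,oneside]{article}
\usepackage[margin=2cm,includeheadfoot]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,semicolon]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\MMI}{MMI}
\DeclareMathOperator{\BROJA}{BROJA}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Eb}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{\bf Locking and Differentiability\\ of Additive Information Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additivity, absence of locking and differentiability have been treated as separate requirements on an information decomposition. We show that the first two imply the third. Consider a function of three finite random variables that is invariant under relabeling, is additive on independent systems, and changes by at most a constant times $H(U)$ when a variable $U$ is appended to any one of its three arguments. Such a function is differentiable at all distributions of full support, with a locally Lipschitz derivative. Its sensitivity to side information, its curvature relative to the entropy and its additivity defect on dependent systems have the same optimal constant. For the shared information of a non-negative bivariate decomposition, the least possible value of this constant is~$2$. Differentiability persists if the locking constant grows like $(\log N)^{\alpha}$ on systems with $N$ outcomes, for some $\alpha<1/2$. Finally, every additive non-negative decomposition without locking has a canonical pointwise form, and this forces it to distinguish the same amount of information from the same information.
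\end{abstract}

\section{Introduction}
\label{sec:introduction}

The mutual information of \citet{Shannon48} is regular in several ways. It adds up over independent systems, one bit of side information changes it by at most one bit, and it is a smooth function of a strictly positive joint distribution. All three facts can be read off from its formula, so there is little reason to ask how they are related. The question does arise for quantities that are specified by requirements.

Information decompositions \citep{WilliamsBeer10} are of this kind. A \emph{bivariate information decomposition} consists of non-negative functions $SI$, $UI$ and $CI$ of the joint distribution of a target $S$ and two sources $Y,Z$. They are called shared, unique and complementary information, $SI$ and $CI$ are symmetric in $Y,Z$, and
\begin{equation}
\label{eq:deco}
\begin{aligned}
I(S;YZ) &= SI(S;Y,Z)+UI(S;Y\setminus Z)+UI(S;Z\setminus Y)+CI(S;Y,Z),\\
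I(S;Y) &= SI(S;Y,Z)+UI(S;Y\setminus Z),\\
I(S;Z) &= SI(S;Y,Z)+UI(S;Z\setminus Y).
\end{aligned}
\end{equation}
\citet{RBOMJ22} compared the regularity of the main proposals. In their list, continuity and additivity hold together only for $I_{\BROJA}$ \citep{BROJA14}, which is not differentiable. The one differentiable proposal, $I_{\IG}$ \citep{NiuQuinn19}, is not additive. They also discuss \emph{locking}, the possibility that a few bits of side information change a quantity by an arbitrarily large amount \citep{RennerWolf03}, and they ask which of the proposed decompositions are free of it.

Here we ask whether these properties are independent of each other. In particular, can an additive decomposition have a kink without locking? It cannot, if locking is excluded in the target as well as in the sources. We consider finite variables and functions that are invariant under relabeling of states, and we prove the following.
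\begin{itemize}[leftmargin=*]
\item A function is additive and non-lockable if and only if its additivity defect on two possibly dependent systems is at most a constant times their mutual information. The best constant is also the best bound on the effect of conditioning on a variable, per unit of entropy, and the best bound on the curvature of the function relative to the entropy (Theorem~\ref{thm:main}).
\item Such a function is differentiable at full support, and its derivative obeys a Lipschitz estimate that does not depend on the state spaces (Theorem~\ref{thm:diff}). For continuous differentiability it suffices that the function is additive and that its locking constant on systems with $N$ outcomes is $O((\log N)^{\alpha})$ for some $\alpha<1/2$ (Theorem~\ref{thm:exponent}).
\item In an additive non-lockable decomposition, the total unique information is bounded from below by an explicit measure of the disagreement between $P(s|y)$ and $P(s|z)$ (Theorem~\ref{thm:cosh}). At full support, it vanishes only if both sources are individually uninformative.
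\end{itemize}
Additive non-lockable decompositions exist, and the least possible constant for their shared information is~$2$ (Theorem~\ref{thm:two}). None of them is twice differentiable at all distributions of full support (Lemma~\ref{lem:notC2}). Neither hypothesis can be dropped (Examples~\ref{ex:MMI} and~\ref{ex:BROJA}).

The mechanism is the following. In a long i.i.d.\ sequence, side information of order $\epsilon^{2}$ per symbol suffices to shift the distribution of every symbol by $\pm\epsilon$. At a kink, this changes an additive function by order $\epsilon$ per symbol.

Locking has been linked to continuity before. \citet{HHHO05} showed that approximately affine, subextensive functions of quantum states are asymptotically continuous, and deduced that many entanglement measures lock. Their criterion does not apply to functions that are asymptotically continuous, such as $I_{\BROJA}$. Absence of locking is also close to Lipschitz continuity in the entropy distance studied by \citet{MatveevPortegies17}. Curvature bounds of the kind obtained here are known for particular quantities, for example the relative entropy of entanglement \citep{LPSW99}. The work closest in method is that of \citet{Vrana19} on the asymptotic spectrum of graphs. For the probabilistic refinement $F$ of a spectral point, he shows that $F$ and $H-F$ are concave, that a grouping rule holds, and that the additivity defect is bounded by the mutual information. He covers type classes by permuted subsets and uses monotonicity under graph homomorphisms. Our covering and permutation arguments are analogous, but we assume no monotonicity, and we obtain an equivalence with equal constants. To our knowledge, no relation between locking and differentiability has been noted for information decompositions; see \citet{Liardi26} for a recent survey of the known implications between their properties.

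\section{Properties of information measures}
\label{sec:properties}

All random variables are finite, and logarithms are natural. We write $h$ for the binary entropy function, $D$ for the relative entropy and $\TV(P,Q)=\frac12\|P-Q\|_{1}$. A \emph{system} is a triple $X=(S,Y,Z)$, with values in a product $\Xcal$ of three finite sets, and $H(X)=H(SYZ)$. Jointly distributed systems are combined argument by argument: $XX'=(SS',YY',ZZ')$ and $X^{n}=X_{1}\cdots X_{n}$. For a random variable $U$, let $\overline{U}=(U,U,U)$.

An \emph{information measure} is a real function $f$ of the distribution of a system, defined for all finite state spaces and invariant under \emph{relabeling}. This means that $f$ does not change when an argument is replaced by a variable that almost surely determines it and is determined by it. We write $f(X)$ or $f(P)$, and we put
\begin{equation*}
f(X|U)=\sum_{u:\,P(u)>0}P(u)\,f(P_{X|U=u}).
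\end{equation*}
The terms of a decomposition are always assumed to be information measures.

\paragraph{$\bullet$ Additivity}
The measure $f$ is \emph{additive} if $f(XX')=f(X)+f(X')$ for independent $X,X'$. An additive measure vanishes on constant systems. We call $f$ \emph{additive under i.i.d.\ sequences} if $f(P^{\otimes n})=nf(P)$ for all $P$ and~$n$.

\paragraph{$\bullet$ Locking}
\citet{RBOMJ22} consider side information that is given to $Z$, with constant~$1$. We allow any constant, but we treat all three arguments alike.

\begin{definition}
\label{def:locking}
Let $\alpha\ge0$. An information measure $f$ \emph{has locking exponent $\alpha$} if there is a constant $\Lambda$ such that, for all jointly distributed $S,Y,Z,U$, each of
\begin{equation*}
f(SU,Y,Z),\qquad f(S,YU,Z),\qquad f(S,Y,ZU)
\end{equation*}
differs from $f(S,Y,Z)$ by at most $\Lambda(1+\log N)^{\alpha}H(U)$. Here $N$ is the size of the support of $(S,Y,Z,U)$. If this holds with $\alpha=0$, then $f$ is \emph{non-lockable}.
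\end{definition}

Linear combinations of the joint entropies of subsets of $\{S,Y,Z\}$ are additive and non-lockable. By~\eqref{eq:deco}, if one term of a decomposition has one of the above properties, then all terms have it. We then attribute the property to the decomposition.

\paragraph{$\bullet$ Three constants}
Let $L(f)$, $K(f)$ and $A(f)$ be the smallest non-negative constants such that
\begin{align}
|f(X|U)-f(X)| &\le L(f)\,H(U), \label{eq:L}\\
|f(X|U)-f(X)| &\le K(f)\,I(X;U), \label{eq:K}\\
|f(XX')-f(X)-f(X')| &\le A(f)\,I(X;X') \label{eq:A}
\end{align}
for all jointly distributed $X$, $X'$ and $U$. If no finite constant works, the value is~$\infty$. The first constant measures locking. The second measures curvature: since $I(X;U)=H(X)-H(X|U)$, inequality~\eqref{eq:K} says that both functions $K(f)H\pm f$ are concave on every probability simplex. The third measures how additivity degrades when two subsystems are coupled. Clearly, $L(f)\le K(f)$.

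\section{Additivity}
\label{sec:additivity}

We first show that a measure with little locking cannot distinguish sequences that agree in most positions.

\begin{lemma}
\label{lem:close}
Let $f$ have locking exponent $\alpha$, with constant $\Lambda$. Let $X_{1},\dots,X_{n},X'_{1},\dots,X'_{n}$ be jointly distributed systems with values in $\Xcal$, and let $\delta=\frac1n\sum_{i}\Pr(X_{i}\ne X'_{i})$. Then
\begin{equation}
\label{eq:hamming}
|f(X^{n})-f({X'}^{n})|\le 6\Lambda\,(1+2n\log|\Xcal|)^{\alpha}\;n\big(h(\delta)+\delta\log|\Xcal|\big).
\end{equation}
In particular, for distributions $P,P'$ on $\Xcal$ with $\TV(P,P')=\epsilon$,
\begin{equation}
\label{eq:AC}
|f(P)-f(P')|\le 6\Lambda\,(1+2\log|\Xcal|)^{\alpha}\big(h(\epsilon)+\epsilon\log|\Xcal|\big).
\end{equation}
\end{lemma}
\begin{proof}
Identify the three factors of $\Xcal$ with cyclic groups, and let $U=(X'_{i}-X_{i})_{i\le n}$. By subadditivity of entropy and concavity of $h$, we have $H(U)\le n(h(\delta)+\delta\log|\Xcal|)$. The systems $X^{n}\overline{U}$ and ${X'}^{n}\overline{U}$ agree up to relabeling. They arise from $X^{n}$ and ${X'}^{n}$ by appending $U$ three times each, with $N\le|\Xcal|^{2n}$ in every step. This gives~\eqref{eq:hamming}. For~\eqref{eq:AC}, take $n=1$ and an optimal coupling.
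\end{proof}

Thus $f$ is continuous, and for $\alpha=0$ it is asymptotically continuous.

We apply~\eqref{eq:hamming} to sorted sequences. Two sorted sequences of length $n$ over a finite ordered alphabet, with letter counts $(N_{a})$ and $(N'_{a})$, differ in at most $\sum_{a}|\sum_{b\le a}(N_{b}-N'_{b})|$ positions. For an i.i.d.\ sample from $P$, we have $\Eb|N_{a}-nP(a)|\le\sqrt n$. Hence a sorted sample differs on average in $O(\sqrt n)$ positions from any other sorted sample, and from any sorted sequence with counts $nP(a)+O(1)$. For fixed $\Xcal$ and $\delta=O(n^{-1/2})$, the right-hand side of~\eqref{eq:hamming} is $O(n^{\alpha+1/2}\log n)$. This is $o(n)$ if $\alpha<1/2$.

The next lemma recovers a form of Shannon's grouping rule.

\begin{lemma}
\label{lem:grouping}
Let $f$ be additive, with locking exponent $\alpha<1/2$ and constant $\Lambda$. Then
\begin{equation}
\label{eq:grouping}
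f(X\overline{U})=f(\overline{U})+f(X|U).
\end{equation}
Consequently, if the support of $(X,U)$ has size $N$,
\begin{equation}
\label{eq:conditioning}
|f(X|U)-f(X)|\le6\Lambda(1+\log N)^{\alpha}H(U).
\end{equation}
\end{lemma}
\begin{proof}
Let $(X_{i},U_{i})_{i\le n}$ be independent copies of $(X,U)$. Order the support of $U$, and fix a sorted sequence $u^{*}_{1},\dots,u^{*}_{n}$ in it with counts $n_{u}=nP(u)+O(1)$. Let $\sigma$ be a permutation, chosen as a function of $U^{n}$, that sorts $U^{n}$, and let $\widetilde X_{i}=X_{\sigma(i)}$. Each argument of $X^{n}\overline{U^{n}}$ determines $\sigma$. Therefore, $\widetilde X^{n}\overline{U^{n}}$ is a relabeling of this system, and
\begin{equation*}
f(\widetilde X^{n}\overline{U^{n}})=nf(X\overline U).
\end{equation*}
Put $X^{*}_{i}=\widetilde X_{i}$ if $U_{\sigma(i)}=u^{*}_{i}$. Otherwise, let $X^{*}_{i}$ be a fresh sample from $P_{X|U=u^{*}_{i}}$. Given any value of $U^{n}$, the $X^{*}_{i}$ are independent with distributions $P_{X|U=u^{*}_{i}}$. So they are jointly independent of $U^{n}$, and
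\begin{equation*}
f\big((X^{*})^{n}\,\overline{U^{n}}\big)=\sum_{u}n_{u}f(P_{X|U=u})+nf(\overline U).
\end{equation*}
The sequences $(\widetilde X_{i}\overline{U_{i}})_{i}$ and $(X^{*}_{i}\overline{U_{i}})_{i}$ differ on average in $O(\sqrt n)$ positions. By Lemma~\ref{lem:close}, the two displayed values differ by $o(n)$. Dividing by $n$ gives~\eqref{eq:grouping}.

Both $|f(X\overline U)-f(X)|$ and $|f(\overline U)|$ are at most $3\Lambda(1+\log N)^{\alpha}H(U)$, the latter by comparison with a constant system. This gives~\eqref{eq:conditioning}.
\end{proof}

To pass from $H(U)$ to $I(X;U)$, we use random codebooks. Given $(X,U)$, let $\Ccal$ consist of $M$ words $(u_{1}(m),\dots,u_{n}(m))$, with all letters drawn independently from $P_{U}$. For a fixed codebook, let $J$ be uniform on $\{1,\dots,M\}$. Given $J=m$, let $X_{1},\dots,X_{n}$ be independent with distributions $P_{X|U=u_{i}(m)}$. Denote the resulting distribution of $X^{n}$ by $P_{\Ccal}$. If $f$ is additive, then
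\begin{equation}
\label{eq:codebook}
\Eb_{\Ccal}\,f(X^{n}|J)=\Eb_{\Ccal}\,\frac1M\sum_{m=1}^{M}\sum_{i=1}^{n}f(P_{X|U=u_{i}(m)})=nf(X|U).
\end{equation}
The soft covering lemma goes back to \citet{Wyner75}. We use the following form \citep[Lemma~IV.1]{Cuff13}.

\begin{lemma}
\label{lem:covering}
If $R>I(X;U)$ and $M=\lceil e^{nR}\rceil$, then $\Eb_{\Ccal}\TV(P_{\Ccal},P_{X}^{\otimes n})\to0$ as $n\to\infty$.
\end{lemma}

\begin{theorem}
\label{thm:main}
For an information measure $f$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $f$ is additive and non-lockable.
\item $f$ is additive and $L(f)<\infty$.
\item $f$ is additive and $K(f)<\infty$.
\item $A(f)<\infty$.
\end{enumerate}
If these conditions hold, then $L(f)=K(f)=A(f)$.
\end{theorem}
\begin{proof}
Clearly, (c) implies (b). Assume (b). Once the value of $U$ is fixed, appending $U$ is a relabeling, and so $f\big((SU,Y,Z)|U\big)=f(X|U)$. Applying~\eqref{eq:L} to both systems gives $|f(SU,Y,Z)-f(X)|\le2L(f)H(U)$. The same holds for the other arguments, which proves (a).

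Assume (d). Then $f$ is additive. Let $X'$ have $U$ as one argument and constants as the other two. Since $X'X'$ is a relabeling of $X'$, inequality~\eqref{eq:A} gives $|f(X')|\le A(f)H(U)$. A second application gives $|f(XX')-f(X)|\le2A(f)H(U)$, which proves (a).

Now assume (a). By~\eqref{eq:conditioning}, $L(f)$ is finite. As $L(f)\le K(f)$, it remains to prove three inequalities.
\begin{itemize}[leftmargin=*]
\item $K(f)\le L(f)$. Take a random codebook as in Lemma~\ref{lem:covering}. For every codebook,
\begin{equation*}
|f(X^{n}|J)-f(P_{\Ccal})|\le L(f)\log M.
\end{equation*}
By~\eqref{eq:AC} on $\Xcal^{n}$ and Lemma~\ref{lem:covering}, we have $\Eb_{\Ccal}|f(P_{\Ccal})-nf(X)|=o(n)$. Together with~\eqref{eq:codebook}, this yields
\begin{equation*}
n\,|f(X|U)-f(X)|\le L(f)\,nR+o(n).
\end{equation*}
Let $n\to\infty$, and then let $R$ decrease to $I(X;U)$.

\item $A(f)\le K(f)$. Let $(X_{i},X'_{i})_{i\le n}$ be independent copies of $(X,X')$, let $\Pi$ be an independent uniform permutation, and put $W_{i}=X_{i}X'_{\Pi(i)}$. For each value of $\Pi$, the system $W^{n}$ is a relabeling of $X^{n}{X'}^{n}$. Hence $f(W^{n}|\Pi)=nf(XX')$ and $H(W^{n}|\Pi)=nH(XX')$. Since $H(W^{n})\le nH(X)+nH(X')$, it follows that $I(W^{n};\Pi)\le nI(X;X')$. Thus,
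\begin{equation*}
|nf(XX')-f(W^{n})|\le K(f)\,nI(X;X').
\end{equation*}
The distribution of $W^{n}$ does not change if $X'_{1},\dots,X'_{n}$ are sorted before $\Pi$ is applied. Replace this sorted sequence by an independent sorted sample from $P_{X'}$, and keep $X^{n}$ and $\Pi$. On average, this changes $O(\sqrt n)$ of the $W_{i}$, and the new sequence has distribution $(P_{X}\otimes P_{X'})^{\otimes n}$. By Lemma~\ref{lem:close}, $f(W^{n})=nf(X)+nf(X')+o(n)$. Divide by $n$ and let $n\to\infty$.

\item $K(f)\le A(f)$. By~\eqref{eq:grouping}, $f(X|U)-f(X)=f(X\overline U)-f(X)-f(\overline U)$. Apply~\eqref{eq:A} with $X'=\overline U$.\qedhere
\end{itemize}
\end{proof}

Condition (d) is a quantitative form of extensivity: the interaction between two subsystems contributes a correction that is controlled by their mutual information, whatever their size. By the theorem, an additive measure is extensive in this sense exactly when it does not lock.

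\section{Differentiability}
\label{sec:differentiability}

The curvature bound in Theorem~\ref{thm:main} is two-sided, and so it excludes kinks.

\begin{theorem}
\label{thm:diff}
Let $f$ be additive and non-lockable, and let $K$ be a positive number with $K\ge K(f)$. For every distribution $P$ there is a unique function $\varphi_{P}$ on $\supp P$ such that
\begin{equation}
\label{eq:taylor}
|f(Q)-\Eb_{Q}\varphi_{P}|\le K\,D(Q\|P)\qquad\text{whenever }\supp Q\subseteq\supp P.
\end{equation}
In particular, $f(P)=\Eb_{P}\varphi_{P}$, and $f$ is differentiable on the set of distributions with any given support, with derivative $\varphi_{P}$ at $P$. Moreover:
\begin{enumerate}[leftmargin=*]
\item If $P$ and $P'$ have the same support, then, summing over this support,
\begin{equation*}
\sum_{x}\sqrt{P(x)P'(x)}\,\big(\varphi_{P}(x)-\varphi_{P'}(x)\big)^{2}\le4K^{2}\sum_{x}\Big(\sqrt{P(x)}-\sqrt{P'(x)}\Big)^{2}.
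\end{equation*}
Thus the derivative is locally Lipschitz.
\item For all $P$ and $P'$, we have $\varphi_{P\otimes P'}(xx')=\varphi_{P}(x)+\varphi_{P'}(x')$.
\item If $f$ is non-negative, then $\Eb_{P}\,e^{-\varphi_{P}/K}\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The point $P$ lies in the relative interior of the simplex of all $Q$ with $\supp Q\subseteq\supp P$. By Theorem~\ref{thm:main}, $K(f)$ is finite, and the functions $KH\pm f$ are concave on this simplex. So there are functions $a_{\pm}$ on $\supp P$ with
\begin{equation*}
KH(Q)\pm f(Q)\le\Eb_{Q}a_{\pm},
\end{equation*}
with equality at $Q=P$. The sum of the two right-hand sides is a supporting affine function of $2KH$ at $P$. Since $H$ is differentiable there, $a_{+}+a_{-}=-2K\log P$. We may therefore write $a_{\pm}=-K\log P\pm\varphi_{P}$, and the two inequalities become~\eqref{eq:taylor}. As $D(Q\|P)=O(\|Q-P\|^{2})$, the map $Q\mapsto\Eb_{Q}\varphi_{P}$ is the affine tangent of $f$ at $P$. This proves differentiability and uniqueness.

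For statements 1 and 3, we use the following fact. If $w>0$ and $\Eb_{Q}g\le\Eb_{Q}\log(Q/w)$ for all $Q$, then $\sum_{x}w(x)e^{g(x)}\le1$. To see this, take $Q$ proportional to $we^{g}$.

If $f\ge0$, then by~\eqref{eq:taylor} the fact applies to $w=P$ and $g=-\varphi_{P}/K$. This is statement~3.

By~\eqref{eq:taylor} at $P$ and at $P'$, the fact also applies to $w=\sqrt{PP'}$ and $g=\pm(\varphi_{P}-\varphi_{P'})/(2K)$. Averaging over the two signs gives
\begin{equation*}
\sum_{x}\sqrt{P(x)P'(x)}\,\cosh\frac{\varphi_{P}(x)-\varphi_{P'}(x)}{2K}\le1.
\end{equation*}
Statement 1 follows from $\cosh t\ge1+t^{2}/2$ and $1-\sum\sqrt{PP'}=\frac12\sum(\sqrt P-\sqrt{P'})^{2}$.

For statement 2, let $XX'$ have a distribution $Q$ supported in $\supp(P\otimes P')$, with marginals $Q_{1},Q_{2}$. Since $A(f)\le K$,
\begin{align*}
|f(Q)-\Eb_{Q_{1}}\varphi_{P}-\Eb_{Q_{2}}\varphi_{P'}|
&\le K\big(I_{Q}(X;X')+D(Q_{1}\|P)+D(Q_{2}\|P')\big)\\
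&=K\,D(Q\|P\otimes P').
\end{align*}
The claim follows from uniqueness.
\end{proof}

We call $\varphi_{P}$ the \emph{density} of $f$. It depends linearly on $f$. The density of a joint entropy is minus the logarithm of the corresponding marginal, and so the density of a mutual information is the usual pointwise mutual information. In general, $\varphi_{P}(x)$ may depend on all of~$P$.

Differentiability survives a considerable amount of locking.

\begin{theorem}
\label{thm:exponent}
An additive information measure with locking exponent $\alpha<1/2$ is continuously differentiable on the set of distributions of full support.
\end{theorem}
\begin{proof}
Fix $\Xcal$ and $0<\beta<1-2\alpha$. Let $P+V$ and $P-V$ be distinct distributions of full support, and put $\chi=\sum_{x}V(x)^{2}/P(x)$. Assume that $\chi\le1/2$. Let $U$ be uniform on $\{\pm1\}$, with $P_{X|U=u}=P+uV$, and take a random codebook with $n=\lfloor1/\chi\rfloor$ and $M=n^{2}$.

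For fixed $x_{1},\dots,x_{n}$, the ratio $P_{\Ccal}/P^{\otimes n}$ is an average of $M$ independent variables with mean $1$ and second moment $\prod_{i}\big(1+V(x_{i})^{2}/P(x_{i})^{2}\big)$. Therefore,
\begin{equation*}
\Eb_{\Ccal}\,\Eb_{P^{\otimes n}}\Big(\frac{P_{\Ccal}}{P^{\otimes n}}-1\Big)^{2}=\frac{(1+\chi)^{n}-1}{M}\le\frac{e-1}{n^{2}}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\Eb_{\Ccal}\TV(P_{\Ccal},P^{\otimes n})\le1/n$. Now~\eqref{eq:AC} on $\Xcal^{n}$ and concavity of $h$ give $\Eb_{\Ccal}|f(P_{\Ccal})-nf(P)|=O(n^{\alpha}\log n)$. By~\eqref{eq:conditioning}, also $|f(X^{n}|J)-f(P_{\Ccal})|=O(n^{\alpha}\log n)$. The implied constants depend only on $\Lambda$, $\alpha$ and $|\Xcal|$. Using~\eqref{eq:codebook}, we obtain
\begin{equation}
\label{eq:second}
|f(P+V)+f(P-V)-2f(P)|=O(n^{\alpha-1}\log n)=O(\|V\|^{1+\beta})
\end{equation}
as $V\to0$, locally uniformly in $P$.

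The rest is a standard argument. Fix a direction $V$, and let $g_{t}(P)=(f(P+tV)-f(P))/t$. These functions are continuous by~\eqref{eq:AC}. Applying~\eqref{eq:second} at $P+tV/2$ gives $|g_{t}-g_{t/2}|=O(t^{\beta})$. Hence $g_{2^{-j}}$ converges locally uniformly to a continuous function $g$. For a small dyadic rational $r>0$ and $t=2^{-j}$ with $j\to\infty$,
\begin{equation*}
f(P+rV)-f(P)=\sum_{i=0}^{r/t-1}t\,g_{t}(P+itV)\longrightarrow\int_{0}^{r}g(P+\tau V)\,d\tau.
\end{equation*}
By continuity, the left-hand side equals the integral for all small $r>0$. So $f$ has the continuous partial derivative $g$ in direction $V$.
\end{proof}

The next two examples show that additivity cannot be weakened to additivity under i.i.d.\ sequences, and that the condition on the target in Definition~\ref{def:locking} cannot be omitted. In both, $P_{p,q}$ denotes the distribution in which $S$ is a uniform bit and $Y,Z$ are obtained from $S$ through independent binary symmetric channels with error probabilities $p,q\in(0,\frac12)$.

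\begin{example}[$I_{\MMI}$]
\label{ex:MMI}
The measure $SI_{\MMI}=\min\{I(S;Y),I(S;Z)\}$ is non-lockable, with $\Lambda=1$, and it is additive under i.i.d.\ sequences. Its value at $P_{p,q}$ is $\log2-\max\{h(p),h(q)\}$, which is not differentiable at $p=q$.
\end{example}

\begin{example}[$I_{\BROJA}$]
\label{ex:BROJA}
By Theorem~\ref{thm:exponent}, an additive measure that agrees with $SI_{\MMI}$ on the distributions $P_{p,q}$ has no locking exponent below $1/2$, however it is defined elsewhere. This applies to $SI_{\BROJA}$: it is additive, and $UI_{\BROJA}(S;Y\setminus Z)$ vanishes when the channel from $S$ to $Y$ is a degradation of the channel from $S$ to $Z$ \citep[Lemmas~19 and~6]{BROJA14}. On the other hand, appending $U$ to $Y$ or to $Z$ changes $SI_{\BROJA}$ by at most $H(U)$ \citep[Properties~P.8 and~P.9]{RBOJ19}. Hence $I_{\BROJA}$ locks in the target.
\end{example}

\citet{RBOMJ22} argue that a failure of additivity calls for an interpretation. For non-lockable measures that are additive under i.i.d.\ sequences, the covering argument provides a local one. Up to second order, the additivity defect of two nearby distributions is the failure of the measure to be affine between them.

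\begin{lemma}
\label{lem:defect}
Let $f$ be non-lockable, with constant $\Lambda$, and additive under i.i.d.\ sequences. Let $P_{\pm}=P\pm V$ be distributions of full support. Then the two quantities
\begin{equation*}
f(P_{+}\otimes P_{-})-f(P_{+})-f(P_{-})\qquad\text{and}\qquad 2f(P)-f(P_{+})-f(P_{-})
\end{equation*}
differ by at most $12\Lambda\sum_{x}V(x)^{2}/P(x)$.
\end{lemma}
\begin{proof}
Define $U$ and $\chi$ as in the proof of Theorem~\ref{thm:exponent}. Then $I(X;U)\le\chi$. Take a random codebook as in Lemma~\ref{lem:covering}, with $R>\chi$ and $n$ even. As before, $\Eb_{\Ccal}|f(X^{n})-nf(P)|=o(n)$. Let $\widetilde X^{n}$ be $X^{n}$, rearranged by a permutation that sorts the word with index $J$. The systems $X^{n}\overline J$ and $\widetilde X^{n}\overline J$ agree up to relabeling, so $|f(X^{n})-f(\widetilde X^{n})|\le6\Lambda\log M$.

Resample as in the proof of Lemma~\ref{lem:grouping} to obtain a sequence with distribution $P_{-}^{\otimes n/2}\otimes P_{+}^{\otimes n/2}$. Averaged over $\Ccal$ and $J$, this changes $O(\sqrt n)$ positions. Since the bound~\eqref{eq:hamming} is concave in $\delta$, we get $\Eb_{\Ccal}|f(\widetilde X^{n})-\frac n2f(P_{+}\otimes P_{-})|=o(n)$. Altogether, $|f(P_{+}\otimes P_{-})-2f(P)|\le12\Lambda R$. Let $R$ decrease to~$\chi$.
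\end{proof}

\section{Decompositions without locking}
\label{sec:decompositions}

We now use the non-negativity of the four terms in~\eqref{eq:deco}. It is equivalent to
\begin{equation}
\label{eq:bounds}
\max\{0,\;I(Y;Z)-I(Y;Z|S)\}\le SI(S;Y,Z)\le\min\{I(S;Y),\,I(S;Z)\}.
\end{equation}
To see that the preceding theorems apply to some decomposition, let
\begin{equation*}
B(S,Y,Z)=\inf_{T}\big\{I(Y;Z|T)+I(YZ;T|S)\big\},\qquad SI_{B}(S;Y,Z)=I(Y;Z)-B(S,Y,Z),
\end{equation*}
where $T$ ranges over all finite variables that are jointly distributed with $S,Y,Z$. The function $B$ is the minimum intrinsic information of \citet{GohariAnantharam10}, with the target in the role of the eavesdropper. This assignment of roles is close in spirit to the extractable information measures of \citet{RBOJB17}.

\begin{theorem}
\label{thm:two}
Every bivariate information decomposition satisfies $A(SI)\ge2$. The function $SI_{B}$ defines an additive non-lockable decomposition with $L(SI_{B})=K(SI_{B})=A(SI_{B})=2$.
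\end{theorem}
\begin{proof}
For the lower bound, we may assume that $A(SI)$ is finite. By Theorem~\ref{thm:main}, $SI$ is then additive and $A(SI)=L(SI)$. Let $a,b,c$ be independent uniform bits, and let $S=(a,b)$, $Y=(b,c)$, $Z=(a,c)$. This is the dyadic distribution of \citet{JamesCrutchfield17}. It is a product of three systems, one for each bit, and in each of them $I(S;Y)=0$ or $I(S;Z)=0$. Hence $SI(X)=0$. Given $U=a+b+c \bmod 2$, each of $S,Y,Z$ is uniform on four values and determines the other two. By~\eqref{eq:bounds}, $SI(X|U)=2\log2=2H(U)$. Thus $L(SI)\ge2$.

It remains to check three properties of $SI_{B}$.
\begin{itemize}[leftmargin=*]
\item $SI_{B}$ satisfies~\eqref{eq:bounds}. A constant $T$ and $T=S$ give the two lower bounds. For every $T$,
\begin{equation*}
I(Y;Z)-I(Y;Z|T)\le I(Y;T)\le I(S;Y)+I(YZ;T|S),
\end{equation*}
and so $SI_{B}\le I(S;Y)$. By symmetry, $SI_{B}\le I(S;Z)$.

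\item $B$ is additive. Let $X_{1},X_{2}$ be independent. Independent choices of $T$ for the two systems show that $B(X_{1}X_{2})\le B(X_{1})+B(X_{2})$. Conversely, for any $T$, let $T'=(T,Y_{1},Z_{1})$. The chain rule and independence give
\begin{align*}
I(Y_{1}Y_{2};Z_{1}Z_{2}|T)&\ge I(Y_{1};Z_{1}|T)+I(Y_{2};Z_{2}|T'),\\
I(Y_{1}Z_{1}Y_{2}Z_{2};T|S_{1}S_{2})&=I(Y_{1}Z_{1};TS_{2}|S_{1})+I(Y_{2}Z_{2};T'S_{1}|S_{2})\\
&\ge I(Y_{1}Z_{1};T|S_{1})+I(Y_{2}Z_{2};T'|S_{2}).
\end{align*}
The sum of the two lower bounds is at least $B(X_{1})+B(X_{2})$.

\item $L(B)\le1$. Choose a nearly optimal $T$ for each value of $U$, and use $(T,U)$ as the auxiliary variable for $X$. Since $I(YZ;TU|S)\le I(YZ;T|SU)+H(U)$, this gives $B(X)\le B(X|U)+H(U)$. Conversely, any $T$ for $X$ can be taken to be conditionally independent of $U$ given $X$. Then
\begin{equation*}
I(YZ;T|SU)=H(T|SU)-H(T|X)\le I(YZ;T|S),
\end{equation*}
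and $I(Y;Z|TU)\le I(Y;Z|T)+H(U)$. Hence $B(X|U)\le B(X)+H(U)$.
\end{itemize}
Since $|I(Y;Z|U)-I(Y;Z)|\le H(U)$, we have $L(SI_{B})\le2$. Theorem~\ref{thm:main} and the lower bound complete the proof.
\end{proof}

The Lipschitz derivative of Theorem~\ref{thm:diff} cannot be improved to a second derivative for any decomposition.

\begin{lemma}
\label{lem:notC2}
There is a distribution of three binary variables, of full support, at which no bivariate information decomposition is twice differentiable.
\end{lemma}
\begin{proof}
For $s,y,z\in\{\pm1\}$ and $|a|+|b|<1$, let
\begin{equation*}
Q_{a,b}(s,y,z)=\tfrac18\big(1+\tfrac12yz\big)\big(1+s(ay+bz)\big).
\end{equation*}
Then $\Eb[S|Y]=(a+b/2)Y$ and $\Eb[S|Z]=(b+a/2)Z$. By~\eqref{eq:bounds}, $SI$ is non-negative and vanishes on the lines $a=-b/2$ and $b=-a/2$. Suppose that $SI$ is twice differentiable at $Q_{0,0}$. Its Hessian in $(a,b)$ is then a positive semidefinite form that vanishes on two distinct lines, and so $SI=o(a^{2}+b^{2})$. However, for $b=0$ we have $I(S;Z|Y)=0$, and~\eqref{eq:deco} forces $SI=I(S;Z)=a^{2}/8+O(a^{4})$.
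\end{proof}

By Theorem~\ref{thm:diff}, the four terms of an additive non-lockable decomposition have densities. By linearity, these satisfy~\eqref{eq:deco} outcome by outcome, with pointwise mutual informations on the left-hand side. They may be negative, but statement~3 of the theorem limits how negative they can be. This has consequences for the values of the decomposition.

\begin{theorem}
\label{thm:cosh}
Consider an additive non-lockable bivariate information decomposition, and let $K=\max\{K(SI),K(UI),K(CI)\}$. For any distribution $P$, define on its support
\begin{equation*}
\ell(s,y,z)=\log\frac{P(s|y)}{P(s|z)},\qquad c(s,y,z)=\log\frac{P(s|y)\,P(s|z)}{P(s)\,P(s|y,z)}.
\end{equation*}
Then
\begin{align*}
UI(S;Y\setminus Z)+UI(S;Z\setminus Y)&\ge2K\;\Eb_{P}\log\cosh\frac{\ell}{2K},\\
SI(S;Y,Z)+CI(S;Y,Z)&\ge2K\;\Eb_{P}\log\cosh\frac{c}{2K}.
\end{align*}
\end{theorem}
\begin{proof}
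By Theorems~\ref{thm:main} and~\ref{thm:two}, $2\le K<\infty$. Let $\varphi$ and $\psi$ be the densities of the two unique informations at $P$. The difference of these two measures is $I(S;Y)-I(S;Z)$, and so $\varphi-\psi=\ell$. Averaging statement~3 of Theorem~\ref{thm:diff} for $\varphi$ and for $\psi$ gives
\begin{equation*}
\Eb_{P}\Big[e^{-(\varphi+\psi)/(2K)}\cosh\frac{\ell}{2K}\Big]\le1.
\end{equation*}
The first bound follows by taking logarithms and applying Jensen's inequality. The second is proved in the same way, because $SI-CI=I(S;Y)+I(S;Z)-I(S;YZ)$ has density~$c$.
\end{proof}

The function $c$ is the pointwise co-information. If its mean is zero only because positive and negative values cancel, then the second bound shows that shared and complementary information are both positive. The first bound concerns the distinction between the same amount of information and the same information, which was emphasized by \citet{HSP13}.

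\begin{corollary}
\label{cor:zeros}
In an additive non-lockable decomposition, both unique informations can vanish only if $P(s|y)=P(s|z)$ on the support of $P$. If $P$ has full support, then both vanish if and only if $I(S;Y)=I(S;Z)=0$.
\end{corollary}
\begin{proof}
If both vanish, then $\ell=0$ by Theorem~\ref{thm:cosh}. At full support, this means that $P(s|y)=P(s|z)$ for all $s,y,z$, so both sides equal $P(s)$. The converse follows from~\eqref{eq:deco}.
\end{proof}

\begin{example}[Two noisy copies]
At $P_{p,p}$, the two unique informations are equal by~\eqref{eq:deco}. By Corollary~\ref{cor:zeros}, they are positive in every additive non-lockable decomposition. They vanish at the distribution that has the same marginals on $(S,Y)$ and $(S,Z)$ and satisfies $Y=Z$. Hence no such decomposition satisfies the assumption of \citet{BROJA14} that unique information depends only on these two marginals.
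\end{example}

\section{Conclusions}
\label{sec:conclusions}

For additive measures of finite variables, the regularity properties considered by \citet{RBOMJ22} are not independent. Absence of locking in all three arguments implies asymptotic continuity and differentiability at full support, and it is equivalent to a linear bound on the additivity defect of dependent systems. Although additivity and locking are conditions on large systems, together they restrict a decomposition already on three bits.

Two questions remain open. We do not know whether the exponent $1/2$ in Theorem~\ref{thm:exponent} is optimal, that is, whether an additive measure with a kink can have locking exponent $1/2$, or any exponent below~$1$. We also do not know the exact range of values that additive non-lockable decompositions can take at a given distribution. Theorem~\ref{thm:cosh} shows that, for a given constant $K$, this range is in general strictly smaller than the interval~\eqref{eq:bounds}.

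\end{document}
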